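\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,a4wide,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\Anm}{\mathcal{A}_{n,m}}

\begin{document}

\title{A short proof of the rates for change-point estimation\\
in the mean of an $AR(p)$ process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least-squares segmentation of an AR($p$) series with a piecewise constant mean,
after decorrelation by $\sqrt n$-consistent estimates of the autoregression coefficients.
The main result of \citet{Chakar} is that the change-point fractions are then estimated at rate
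$n^{-1}$ and the levels at rate $n^{-1/2}$. We give a short, self-contained proof. Both rates
follow from one inequality, which bounds the location error in terms of itself. There is no
preliminary consistency step, and the only probabilistic tools are the Cauchy--Schwarz and Markov
inequalities. The innovations need only be uncorrelated, and the minimal segment length may tend
to infinity arbitrarily slowly.
\end{abstract}

\section{Introduction}

Series whose mean shifts at unknown times are common in genomics \citep{Picard}, geodesy
\citep{Williams} and climatology \citep{Lu}, and their noise is often serially correlated. When the
number of shifts is known, least squares locates them up to an error that is bounded in probability.
Two classical proofs of this fact are relevant here.
\begin{itemize}
\item For i.i.d.\ noise with six moments, \citet{YaoAu} first prove consistency by comparing refined
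partitions. They then obtain the rate by moving one change-point at a time, with the help of the
strong law of large numbers. See \citet[Section 3.2]{FF} for a recent account.
\item For dependent noise, \citet{LM} prove a H\'ajek--R\'enyi type inequality and split the contrast
into three terms. These are bounded once to get consistency, and again near the true segmentation,
according to which change-points are misplaced.
\end{itemize}

This paper concerns the model of \citet{Chakar},
\begin{equation}\label{eq:y}
y_i=\mu_k^\star+\eta_i\;,\qquad t_{n,k}^\star<i\le t_{n,k+1}^\star\;,\quad 0\le k\le m\;.
\end{equation}
Here $t_{n,k}^\star=\lfloor n\tau_k^\star\rfloor$ with
$0=\tau_0^\star<\dots<\tau_{m+1}^\star=1$, consecutive means are distinct, and
$(\eta_i)_{i\in\mathbb Z}$ is a centered, second-order stationary process satisfying
\begin{equation}\label{eq:ar}
\eta_i-\sum_{r=1}^p\phi_r^\star\eta_{i-r}=\epsilon_i\;.
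\end{equation}
The innovations $\epsilon_i$ are centered and uncorrelated, with common variance
$\sigma^2\in(0,\infty)$. The method is to filter the series with a preliminary estimate of
$\Phi^\star=(\phi_1^\star,\dots,\phi_p^\star)$ and to segment the result by least squares.
Propositions 3.1 and 3.2 of \citet{Chakar}, which extend the AR(1) results of \citet{CLLR}, state
that the rates of the independent case are preserved. Their proof adds nine lemmas to the estimates
of \citet{LM}. A related filtered estimator for high-dimensional Gaussian autoregressions is analyzed
by \citet{Sun}, using Gaussian concentration and dyadic shells.

Our aim is to prove these two propositions directly. Let $D$ be the largest location error, and let
$\widehat f$ and $f^\star$ be the fitted and the true step vectors. We shall show that, for a
constant $c>0$,
\begin{equation}\label{eq:idea}
c\,D\;\le\;\|\widehat f-f^\star\|^2\;\le\;O_P(1)\,D^{5/6}+o_P(1)\,D+O_P(1)\;,
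\end{equation}
from which both rates are immediate. The reason for the upper bound is that, once the noise is
centered on each true segment, its partial sums vanish at the true change-points. Its sum over an
estimated segment is therefore controlled by $D$ rather than by $n$. Inequality \eqref{eq:idea} holds
however large $D$ is, so consistency need not be proved first. No refined partition, local
modification of the segmentation or external maximal inequality is used.

Several ingredients are known. We start from the usual basic inequality of least squares
\citep{vdG}. Splitting off the component that is constant on the true segments, and converting a
squared error into a location error, both appear in the work of \citet{Lin} on the fused lasso; our
Lemma \ref{lem:geom} is a version of their Theorem 8. The first half of Lemma \ref{lem:noise} is a
weak form of the Rademacher--Menshov strong law. Its proof is a discrete form of the device, used
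for instance by \citet{Gallagher}, of bounding a square by its total variation. What we add is the
way these ingredients are combined into \eqref{eq:idea}.

\section{Estimation of the change-points and of the levels}\label{sec:results}

The number $m$ of change-points is known, and $\|\cdot\|$ is the Euclidean norm. The admissible
segmentations form the set
\[
\Anm=\left\{\bt\in\mathbb Z^{m+2}\,;\ 0=t_0<\dots<t_{m+1}=n,\
t_{k+1}-t_k\ge\Delta_n\text{ for }0\le k\le m\right\}.
\]
For a series $(x_{1-p},\dots,x_n)$ and a random vector $\overline\Phi_n$ of $\R^p$, let
$(\widehat{\bd}_n,\widehat{\bt}_n)$ be any minimizer over $\R^{m+1}\times\Anm$ of
\[
SS_m(x,\overline\Phi_n,\bd,\bt)=\sum_{k=0}^m\sum_{i=t_k+1}^{t_{k+1}}
\Big(x_i-\sum_{r=1}^p\overline\phi_{r,n}x_{i-r}-\delta_k\Big)^2 ,
\]
and let $\widehat{\btau}_n=\widehat{\bt}_n/n$. The levels to be estimated are
$\delta_k^\star=(1-\sum_r\phi_r^\star)\mu_k^\star$. The initial values $x_{1-p},\dots,x_0$ may be any
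$O_P(1)$ random variables. We assume that
\begin{gather}
\Delta_n\to\infty\;,\qquad \bt_n^\star\in\Anm\ \text{ for all large }n\;,\label{eq:Delta}\\
\overline\Phi_n-\Phi^\star=O_P(n^{-1/2})\;.\label{eq:Phi}
\end{gather}
The estimator $\overline\Phi_n$ may depend on the data in any way. Its construction and the
selection of $m$ are separate questions, for which we refer to \citet[Sections 2 and 4]{Chakar}.

Besides \eqref{eq:y}, we consider the model in which the intercept of the autoregression changes:
\begin{equation}\label{eq:z}
z_i-\mu_k^\star=\sum_{r=1}^p\phi_r^\star(z_{i-r}-\mu_k^\star)+\epsilon_i\;,\qquad
t_{n,k}^\star<i\le t_{n,k+1}^\star\;,\quad 0\le k\le m\;.
\end{equation}
Recall that $\Phi^\star$ is called causal if $1-\sum_r\phi_r^\star\zeta^r\neq0$ for all complex
$|\zeta|\le1$. The next two statements are Propositions 3.1 and 3.2 of \citet{Chakar}. The
hypotheses are compared in Remark \ref{rem:hyp}.

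\begin{prop}\label{prop:z}
Let $z$ satisfy \eqref{eq:z}, with $\Phi^\star$ causal or, more generally, with
$\sum_{i=1}^nz_i^2=O_P(n)$. Under \eqref{eq:Delta} and \eqref{eq:Phi}, the estimators computed from
$x=z$ satisfy
\begin{equation}\label{eq:rates}
\|\widehat{\btau}_n-\btau^\star\|=O_P(n^{-1})\;,\qquad
\|\widehat{\bd}_n-\bd^\star\|=O_P(n^{-1/2})\;.
\end{equation}
\end{prop}

\begin{prop}\label{prop:y}
Let $y$ satisfy \eqref{eq:y}, with $\Phi^\star$ causal or not. Under \eqref{eq:Delta} and
\eqref{eq:Phi}, the estimators computed from $x=y$ satisfy \eqref{eq:rates}.
\end{prop}

Both follow from a statement that involves no autoregression. Let $f(\bd,\bt)\in\R^n$ be the vector
whose $i$th coordinate is $\delta_k$ for $t_k<i\le t_{k+1}$. Put $f^\star=f(\bd^\star,\bt_n^\star)$
and $\epsilon=(\epsilon_1,\dots,\epsilon_n)$.

\begin{prop}\label{prop:core}
Assume \eqref{eq:Delta} and $\delta_k^\star\ne\delta_{k-1}^\star$ for $1\le k\le m$. Let
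$v=f^\star+\epsilon+\rho$, where $\rho$ is any random vector with $\|\rho\|=O_P(1)$. Then any
minimizer $(\widehat{\bd}_n,\widehat{\bt}_n)$ of $\|v-f(\bd,\bt)\|^2$ over $\R^{m+1}\times\Anm$
satisfies \eqref{eq:rates}.
\end{prop}

Section \ref{sec:core} proves Proposition \ref{prop:core}, and Section \ref{sec:ar} deduces the other
two.

\begin{remark}\label{rem:hyp}
\citet{Chakar} requires $n^{-\alpha}\Delta_n\to\infty$ for some $\alpha>0$, which is stronger than
$\Delta_n\to\infty$. Apart from the convention that the change-points are distinct and that the mean
does change at each of them, we have spelled out two conditions that are tacit there. The statements
are false if these are simply dropped.

The first is $\bt_n^\star\in\Anm$, which holds whenever $\Delta_n=o(n)$, as \citet{CLLR} assume. It
entails no loss of generality. Indeed, \eqref{eq:rates} is impossible unless some deterministic
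$\bt_n'\in\Anm$ stays at bounded distance from $\bt_n^\star$. In that case the proof below applies
with $\bt_n'$ in place of $\bt_n^\star$, since this changes $\rho$ by a vector of bounded norm.

The second is that the series does not blow up, through its initial values or through the recursion
\eqref{eq:z}. This is presupposed in the proof of Lemma 6.1 of \citet{Chakar}. To see the need for it,
take $p=1$, $\phi_1^\star=2$, $m=0$, $\mu_0^\star=z_0=0$, i.i.d.\ Gaussian innovations and
$\overline\Phi_n=2-n^{-1/2}$. Then
$\widehat\delta_{n,0}=n^{-1}\sum_i\epsilon_i+n^{-3/2}\sum_iz_{i-1}$ is Gaussian with a variance that
tends to infinity.
\end{remark}

\begin{remark}
Lemma 6.2 of \citet{Chakar} bounds the effect of estimating $\Phi^\star$ on the unnormalized contrast
by $O_P(n^{1/2})$. Misplacing a change-point by $D$ observations costs only $O(D)$, so this bound alone
cannot give $D=O_P(1)$; the lower bound quoted in the proof of Lemma 6.5 there lacks a factor
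$n^{-1}$. Below, the perturbation enters the basic inequality only through its scalar product with
$\widehat f-f^\star$, and the difficulty does not arise.
\end{remark}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:core}}\label{sec:core}

We drop the index $n$ from $\bt_n^\star$, $\widehat{\bt}_n$ and $\widehat{\bd}_n$. Fix
$\kappa\in(0,1]$ and $\lambda>0$ such that, for large $n$, every true segment has length at least
$\kappa n$ and every jump $|\delta_k^\star-\delta_{k-1}^\star|$ is at least $\lambda$.

Let $\pi$ be the orthogonal projection of $\R^n$ that averages over each true segment, and set
\[
e=\epsilon-\pi\epsilon\;,\qquad S_j=e_1+\dots+e_j\quad(0\le j\le n)\;.
\]
The vector $e$ sums to zero on each true segment, and
$\E\langle e,u\rangle^2=\sigma^2\|u-\pi u\|^2\le\sigma^2\|u\|^2$ for every deterministic $u$. Hence
\begin{equation}\label{eq:S}
S_{t_k^\star}=0\quad(0\le k\le m+1)\;,\qquad
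\E(S_b-S_a)^2\le\sigma^2|b-a|\quad(0\le a,b\le n)\;.
\end{equation}
We need one deterministic lemma and one lemma on the noise.

\begin{lemma}\label{lem:geom}
For all $(\bd,\bt)\in\R^{m+1}\times\Anm$, we have
$\|f(\bd,\bt)-f^\star\|^2\ge\frac14\kappa\lambda^2\max_k|t_k-t_k^\star|$.
\end{lemma}

\begin{lemma}\label{lem:noise}
With $j$, $a$ and $b$ ranging over $\{0,\dots,n\}$,
\[
M_n:=\max_{0\le k\le m+1}\ \max_{j\ne t_k^\star}\frac{|S_j|}{|j-t_k^\star|^{5/6}}=O_P(1)\;,\qquad
N_n:=\max_{b-a\ge\Delta_n}\frac{|S_b-S_a|}{\sqrt{n(b-a)}}=o_P(1)\;.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
Let $D=\max_k|t_k-t_k^\star|$, and suppose $D>0$. Since $D\le n$, the $m$ open intervals of radius
$\kappa D/2$ around $t_1^\star,\dots,t_m^\star$ are disjoint. If each contained one of
$t_1<\dots<t_m$, the $k$th would contain $t_k$, giving the contradiction $D<\kappa D/2$. So the
interval around some $t_k^\star$ contains none of them.

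Let $d=\lceil\kappa D/2\rceil$, which is at most the length of any true segment. On
$\{t_k^\star-d+1,\dots,t_k^\star+d\}$ the vector $f(\bd,\bt)$ takes a single value $c$, whereas
$f^\star$ equals $\delta_{k-1}^\star$ on one half and $\delta_k^\star$ on the other. These coordinates
contribute $d(c-\delta_{k-1}^\star)^2+d(c-\delta_k^\star)^2\ge d\lambda^2/2\ge\kappa\lambda^2D/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Fix $k$ and a sign, and let $U_i=S_{t_k^\star\pm i}$ for those $i\ge0$ for which this is defined. As
$U_0=0$, telescoping gives, for every $j\ge1$,
\[
\frac{U_j^2}{j^{5/3}}\le\sum_{i\ge1}\frac{|U_i-U_{i-1}|\,|U_i+U_{i-1}|}{i^{5/3}}\;.
\]
The right-hand side does not depend on $j$. By Cauchy--Schwarz and \eqref{eq:S}, the $i$th numerator
has expectation at most $2\sigma^2\sqrt i$. Summing over $k$ and the two signs,
$\E M_n^2\le4(m+2)\sigma^2\sum_{i\ge1}i^{-7/6}<\infty$.

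For $N_n$, let $L=\lceil\sqrt{\Delta_n}\,\rceil$ and
$Q=L^{-1}\sum_{1\le j\le n/L}(S_{jL}-S_{(j-1)L})^2$. The set $\{a+1,\dots,b\}$ consists of at most
$(b-a)/L$ blocks $\{(j-1)L+1,\dots,jL\}$ and at most $2L$ other indices. By Cauchy--Schwarz,
\[
|S_b-S_a|\le\sqrt{(b-a)Q}+\sqrt{2L}\,\|e\|\;.
\]
By \eqref{eq:S}, $\E Q\le\sigma^2n/L$ and $\E\|e\|^2\le\sigma^2n$. Hence
$\E N_n\le\sigma/\sqrt L+\sigma\sqrt{2L/\Delta_n}\to0$. Markov's inequality gives both claims.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:core}]
Let $\widehat f=f(\widehat{\bd},\widehat{\bt})$, $g=\widehat f-f^\star$ and
$D=\max_k|\widehat t_k-t_k^\star|$. Write $v=f^\star+e+\xi$ with $\xi=\rho+\pi\epsilon$. Since
$\E\|\pi\epsilon\|^2=(m+1)\sigma^2$, we have $\|\xi\|=O_P(1)$, and hence $\|v\|=O_P(\sqrt n)$.

As $\bt^\star$ is admissible, $\|v-\widehat f\|^2\le\|v-f^\star\|^2$. Expanding and using
$\langle e,f^\star\rangle=0$, we get
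\[
\|g\|^2\le2\langle e+\xi,g\rangle\le2\langle e,\widehat f\rangle+2\|\xi\|^2+\tfrac12\|g\|^2\;.
\]
With $s_k=S_{\widehat t_{k+1}}-S_{\widehat t_k}$, this gives
\begin{equation}\label{eq:basic}
\|g\|^2\le4\sum_{k=0}^m\widehat\delta_ks_k+4\|\xi\|^2\;.
\end{equation}

Let $n_k=\widehat t_{k+1}-\widehat t_k\ge\Delta_n$. Since $\widehat\delta_k$ is the average of $v$ over
$n_k$ coordinates, and by the definitions of $M_n$ and $N_n$,
\[
|\widehat\delta_k|\le\frac{\|v\|}{\sqrt{n_k}}\;,\qquad
|s_k|\le2M_nD^{5/6}\;,\qquad |s_k|\le N_n\sqrt{n\,n_k}\;.
\]
Moreover, an estimated segment can be short only if $D$ is large:
$\kappa n\le n_k+2D\le\sqrt{n\,n_k}+2D$. Therefore
\[
\kappa n\,|\widehat\delta_ks_k|\le\|v\|\Big(\sqrt n\,|s_k|+2D\frac{|s_k|}{\sqrt{n_k}}\Big)
\le2\sqrt n\,\|v\|\,\big(M_nD^{5/6}+N_nD\big)\;.
\]
Put $K_n=8(m+1)\|v\|/(\kappa\sqrt n)$, which is $O_P(1)$. Lemma \ref{lem:geom} and \eqref{eq:basic}
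now yield
\begin{equation}\label{eq:main}
\frac{\kappa\lambda^2}{4}\,D\;\le\;\|g\|^2\;\le\;K_nM_nD^{5/6}+K_nN_nD+4\|\xi\|^2\;.
\end{equation}

By Lemma \ref{lem:noise}, $K_nN_n\le\kappa\lambda^2/8$ with probability tending to one. On this event,
since $D=0$ or $D\ge1$, \eqref{eq:main} gives
$\kappa\lambda^2D^{1/6}/8\le K_nM_n+4\|\xi\|^2$. Thus $D=O_P(1)$, which is the first rate because
$|t_k^\star-n\tau_k^\star|<1$. By \eqref{eq:main} again, $\|g\|=O_P(1)$. The $k$th estimated segment
shares at least $\kappa n-2D$ indices with the $k$th true one, so
$(\kappa n-2D)(\widehat\delta_k-\delta_k^\star)^2\le\|g\|^2$. This is the second rate.
\end{proof}

\subsection{Proof of Propositions \ref{prop:z} and \ref{prop:y}}\label{sec:ar}

Let $x$ stand for $z$ or $y$, and write $B^rx=(x_{i-r})_{1\le i\le n}$. Then
\[
SS_m(x,\overline\Phi_n,\bd,\bt)=\|v-f(\bd,\bt)\|^2\;,\qquad\text{where}\quad
v=B^0x-\sum_{r=1}^p\overline\phi_{r,n}B^rx\;.
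\]

\begin{proof}[Proof of Propositions \ref{prop:z} and \ref{prop:y}]
We check the hypotheses of Proposition \ref{prop:core} for this $v$.

If $\sum_r\phi_r^\star$ were equal to $1$, then \eqref{eq:ar} would give
$\sum_{i=1}^n\epsilon_i=\sum_r\phi_r^\star\sum_{i=1}^n(\eta_i-\eta_{i-r})$. This is impossible, since
the left-hand side has variance $n\sigma^2$, while the right-hand side telescopes and has bounded
variance. So consecutive levels $\delta_k^\star$ are distinct.

Next, $v=f^\star+\epsilon+\rho$ with
\[
\rho=\beta+\sum_{r=1}^p(\phi_r^\star-\overline\phi_{r,n})B^rx\;.
\]
Here $\beta=0$ if $x=z$. If $x=y$, then $\beta_i=\sum_r\phi_r^\star(u_i-u_{i-r})$, where
$u_i=y_i-\eta_i$. As $u$ is constant on each true segment, at most $(m+1)p$ coordinates of $\beta$ are
nonzero, and $\max_i|u_i|=O_P(1)$ gives $\|\beta\|=O_P(1)$. In view of \eqref{eq:Phi}, and since the
initial values are $O_P(1)$, it remains to show that $\|B^0x\|=O_P(\sqrt n)$.

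For $y$, this follows from $\E y_i^2\le\max_k(\mu_k^\star)^2+\E\eta_0^2$. For $z$, it needs proof only
under the causality assumption. The companion matrix $A$ of $\Phi^\star$ then has spectral radius less
than one, so $C=\sum_{j\ge0}\|A^j\|_{\mathrm{op}}$ is finite. With $Z_0=(z_0,\dots,z_{1-p})^T$,
iterating \eqref{eq:z} gives
\[
z_i=(A^iZ_0)_1+\sum_{j=0}^{i-1}(A^j)_{11}\,(f_{i-j}^\star+\epsilon_{i-j})\;.
\]
By the triangle inequality, $\|B^0z\|\le C(\|Z_0\|+\|f^\star+\epsilon\|)=O_P(\sqrt n)$.
\end{proof}

\end{document}
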